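# Influence at Any Depth: Estimating Independent Cascades on Directed Networks in Polylogarithmically Many MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed estimation of influence in the independent cascade model, with the cascade run to completion. Lucier, Oren and Singer gave an algorithm in the MapReduce class MRC for networks whose cascades always have polylogarithmic diameter, and left general networks open. We resolve this question. Consider any directed network with $n$ nodes and $m$ edges, let $N=n+m$, and fix $\gamma\in(0,1/3)$. On machines with $O(N^{1-\gamma})$ words each, we estimate the influence of a seed set to relative error $\epsilon\ge 1/N$, with high probability, in polylogarithmically many rounds and total memory $\tilde O(nN^{2/3+\gamma}/\epsilon^2)$. For $\gamma=1/10$ and $\epsilon\ge N^{-1/100}$ this is an MRC algorithm. Our method lets many simulations share their random choices and then restores their independence. We also show that traversing independent realizations drawn in advance can take $N^2/\mathrm{polylog}(N)$ queries when the number of rounds is polylogarithmic.

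## 1. INTRODUCTION

Models of contagion describe how a product, a rumor or a disease passes from person to person. Most uses of such a model rest on one quantity: the expected number of people eventually reached from a given set of seeds. In the independent cascade model [15] this quantity, the *influence* of the seeds, is estimated by simulation. When the network is too large for one machine, the simulations are spread over a cluster, and both memory and rounds of communication become scarce.

**The cost of long cascades.** Lucier, Oren and Singer [19] showed that a seed set of influence $h$ needs about $n/h$ simulations, which together infect only $\tilde O(n)$ nodes. Their MapReduce implementation generates $\tilde O(m^{3/2}/\epsilon^2)$ tuples, but advances each cascade by one step per round. It therefore meets the requirements of the class MRC [14] (sublinear machines, subquadratic total memory, polylogarithmically many rounds) only when cascades are shallow. They asked for MRC sampling methods on general networks.

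*Can influence be estimated in few rounds when cascades are long?*

There are two obstacles. First, a single simulation is a directed reachability problem, and the standard way to solve it in few rounds builds the transitive closure. Second, to outrun a cascade an algorithm must examine parts of the network that the cascade may never visit. Doing this separately for $n/h$ simulations can have quadratic cost, even if reachability is free.

**Main Results.** We answer the question for every directed network and all edge probabilities. Let $N=n+m$.

- We reduce the sampling of $L$ exactly independent cascades to $O(\log^2N)$ batches of reachability problems, of expected total size $\tilde O((Lh+n)N^{2/3})$, for $L$ polynomial in $N$ (Theorem 5). This is our main contribution.
- For each constant $\gamma\in(0,1/3)$, machines with $O(N^{1-\gamma})$ words can estimate influence to relative error $\epsilon\ge1/N$ in $O(\log^8N)$ rounds and total memory $\tilde O(nN^{2/3+\gamma}/\epsilon^2)$ (Theorem 9). This places the problem in MRC for $\epsilon\ge N^{-1/100}$ (Corollary 10).
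- The second obstacle is real. An algorithm that traverses $n/h$ realizations drawn in advance, in polylogarithmically many rounds, needs $N^2/\mathrm{polylog}(N)$ queries on some networks of out-degree two (Theorem 11).

If the probabilities leaving each node have a polylogarithmic sum, the exponent $2/3$ improves to $1/2$. In that case, and also whenever $m\ge n^{6/5}$, our memory bound is at most that of [19] times $\tilde O(N^\gamma)$. On other sparse networks it can be larger. We do not treat cascades stopped at a deadline, and we have not optimized logarithmic factors.

### 1.1 Related work

Nguyen et al. [20] removed logarithmic factors from the sampling bound of [19], and Sadeh, Cohen and Kaplan [21] studied how many simulations are needed for estimation and maximization. Cohen et al. [6] build sketches from sampled realizations. Borgs et al. [3], and recently Seddighin [23] and Zhang [26], give fast sequential algorithms for influence maximization. Feng, Fu and Guo [8] approximate a single activation probability in sequential time $\tilde O(nm/\epsilon^2)$. These works do not give polylogarithmic round bounds for deep cascades.

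For directed reachability, the published algorithms with nearly linear work have polynomial depth [9, 13, 1]. MapReduce algorithms based on matrix multiplication take few rounds but at least $n^2$ total memory [12]. Kogan and Parter [16] obtain polylogarithmic depth with less work than transitive closure algorithms. We know of no published bound that suffices for our purpose, so Section 4.1 proves the one we need.

That proof uses several known ideas: random hitting sets [24], splitting a graph by the relatives of pivots [10, 22], minimum-rank sketches [5], and decompositions with a random radius [4, 2]. The counting argument in Proposition 8 is adapted from Fineman [9].

Our sampler refines its estimates of visit frequencies in stages, as Łącki et al. [18] do for random walks. Their stitching of independent segments does not transfer directly, because a cascade must not give a node a second chance to infect. The proof of Lemma 3 uses stacks of random choices, as in Wilson's algorithm [25]. Its statement resembles the gluing inequality proposed by Kozma and Nitzan [17] for undirected percolation, which we do not use.

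## 2. PRELIMINARIES

The input is a simple directed graph $G=(V,E)$ with edge probabilities $w_{xy}\in(0,1]$ and a nonempty seed set $S$. Note that $N=n+m\le n^2$. The notation $\tilde O$ hides powers of $\log N$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$, for a constant $c$ that we may choose freely.

**The Independent Cascade model.** We use the live-edge form of the model [15]. A *draw* at $x$ is a random set of out-edges of $x$, containing each $(x,y)$ independently with probability $w_{xy}$. A *realization* $\xi$ consists of one independent draw at every node. Its *cascade* $X(\xi)$ is the set of nodes reachable from $S$ along the drawn edges. We write

$$a_x=\mathbb P[x\in X(\xi)],\qquad h=\sum_x a_x,\qquad d_x=\sum_y w_{xy}.$$

Thus $h$ is the influence of $S$, and $d_x$ is the expected size of a draw at $x$.

We will use the principle of deferred decisions. Suppose independent variables are read one at a time, with each choice and the decision to stop determined by the values already read. Conditioned on what was read, the unread variables are independent and have their original laws. In particular, resampling the unread variables does not change the joint law.

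**The machine model.** Fix $\gamma\in(0,1/3)$ and let $s=N^{1-\gamma}$. Each machine holds $O(s)$ words and can flip coins with the given edge probabilities. In a round it computes for polynomial time, then sends and receives $O(s)$ words. The *total memory* is the sum over machines.

Sorting and prefix sums on $N^{O(1)}$ items take $O(1)$ rounds and linear total memory [11]. The same is therefore true of aggregating by key, joining tables and copying data, with memory linear in the input and output. An algorithm with polylogarithmically many rounds and total memory $O(N^{2-2\gamma})$ belongs to MRC [14].

## 3. SAMPLING WITH SHARED RANDOMNESS

In this section reachability is a black box. A call to Reach takes a batch of directed graphs, each with a set of sources, and returns the reachable set in each. The *volume* of an algorithm is the total number of nodes and edges, with multiplicity, that it passes to Reach.

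Generating $L$ full realizations can cost volume $LN$, although their cascades have only $Lh$ nodes in expectation. Most of the draws are never used. If $a_x$ is small, we can instead offer one draw at $x$ to many samples, since it is unlikely that two of them will want it. One search then finds a region containing the cascades of a whole group of samples, and its subgroups search only within that region. We must show that these regions are small and that the occasional conflicts can be repaired without bias.

### 3.1 Sharing draws between samples

Set

$$\Delta=\min\big\{N^{1/3},\ \max\{1,\max_x d_x\}\big\},\qquad R=\sqrt{N/\Delta},\qquad \Phi=\sqrt{N\Delta}.$$

Then $\Phi=R\Delta=N/R$ and $\sqrt N\le\Phi\le N^{2/3}$. A node is a *hub* if $d_x>\Delta$. If there are any hubs, then $\Delta=R=N^{1/3}$.

Let $L\le N^{O(1)}$ be a power of two, and let $\Lambda=C\ln N$ for a large constant $C$. The sampler receives a *forecast* $\lambda_x\ge\Lambda$ of the number of samples that will visit each node $x$. The forecasts are *good* for $L$ if

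$$La_x\le\lambda_x\le\max\{\Lambda,\,4La_x\}\quad\text{for all }x. \tag{1}$$

A *block* is a dyadic interval of $\{1,\dots,L\}$. Let $g_x$ be the largest power of two not exceeding $\max\{1,L/(R\lambda_x)\}$. Define $g_*$ in the same way with $\Lambda$ in place of $\lambda_x$. Then

$$g_x\le g_*\le L,\qquad L/g_x\le 2R\lambda_x,\qquad g_x-1\le L/(R\lambda_x). \tag{2}$$

Each non-hub $x$ generates one independent draw for each block of length $g_x$, and *offers* it to the samples in that block. Hubs offer nothing.

For a block $B$, let $H_B$ be the union of all draws offered to samples in $B$, and let $W_B$ be the set reachable from $S$ in $H_B$. If $B'\subseteq B$, then $W_{B'}\subseteq W_B$. The *tentative cascade* of sample $j$ is $T_j=W_{\{j\}}$.

Sample $j$ *uses* the draws offered to it at the nodes of $T_j$. It *owns* such a draw if no sample $i<j$ uses it. Let $\xi_j$ consist of the draws that $j$ owns, with fresh independent draws at all other nodes. Call $j$ *clean* if $T_j$ contains no hub and $j$ owns every draw that it uses. For a clean sample $X(\xi_j)=T_j$, so its fresh draws need not be generated.

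```
ALGORITHM SharedSample
Input: network G, seeds S, number of samples L, forecasts λ
1  Generate the offered draws.
2  For all blocks B of length g*, compute W_B by one call to Reach.
3  for g = g*/2, g*/4, ..., 1 do
4      For all blocks B of length g, compute W_B by one call to Reach,
       restricting H_B to the set W of the parent block.
5  Determine which draws each sample owns.
6  For every clean j, set X_j = T_j.
7  For all other j, generate ξ_j and compute X_j = X(ξ_j)
   by one call to Reach.
8  return X_1, ..., X_L
```

**LEMMA 1.** *For any forecasts, $X_1,\dots,X_L$ are independent cascades.*

PROOF. Imagine finding $T_1,T_2,\dots$ in turn by breadth-first search, reading an offered draw only when it is used. Let $\mathcal F_{j-1}$ record the first $j-1$ searches and the fresh draws of the first $j-1$ samples. It determines $\xi_1,\dots,\xi_{j-1}$.

Condition on $\mathcal F_{j-1}$. By deferred decisions, the offered draws not yet read are independent and have their original laws. At each node, take the draw offered to $j$ if there is one and it is unread, and take a new draw otherwise. This gives a realization $\xi'$.

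The search for $T_j$ consults some draws that are already known, and adaptively reads some coordinates of $\xi'$. These coordinates are exactly the draws that $j$ owns. So $\xi_j$ is obtained from $\xi'$ by resampling the unread coordinates. Its conditional law is therefore that of a realization, whatever $\mathcal F_{j-1}$ is. □

**LEMMA 2.** *If the forecasts are good, each sample fails to be clean with probability at most $2h/R$.*

PROOF. The set $T_j$ has the law of the set $T$ reached in a realization whose draws at hubs are ignored. In particular $\mathbb P[x\in T_j]\le a_x$. The draws at hubs are independent of $T$. If $T$ contains a hub, the full cascade contains the heads of all edges drawn there, so its conditional expected size exceeds $\Delta$. Hence $T_j$ contains a hub with probability at most $h/\Delta$, which equals $h/R$ if hubs exist.

Now suppose $j$ uses a draw that it does not own. Let $x$ be the node of the first such draw in its search. Then $x$ was reached through owned draws, so $x\in X_j$. Also $x\in T_i$ for some $i<j$ in the same block of length $g_x$. By the proof of Lemma 1, $X_j$ is independent of $T_i$. Using (1) and (2), this case has probability at most

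$$\sum_x (g_x-1)a_x^2\le\sum_x\frac{La_x}{R\lambda_x}\,a_x\le\frac hR. \qquad\square$$

We next bound the regions $W_B$. This needs care, because a path in $H_B$ may switch between the draws of different samples at every step. A nearly critical process can then become supercritical. The following lemma limits the growth when extra draws are allotted in proportion to $a_x$.

**LEMMA 3.** *Let $q\ge1$. Give each node $x$ a fixed number $c_x$ of independent draws, where $c_x\le\max\{1,qa_x\}$. Let $W$ be the set reachable from $S$ in the union of these draws. Then for every node $v$,*

$$\mathbb P[v\in W]\le 2\lceil 8q\ln(2n)\rceil\,a_v .$$

PROOF. Give each node $x$ an infinite stack of independent draws, and define $W$ from the top $c_x$ of them. Run cascades $Y_1,Y_2,\dots$ one after another. Whenever a cascade first reaches a node, it pops the top draw there and follows it. By deferred decisions these cascades are independent.

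Let $\sigma\ge1$ be the first time at which every node $x$ with $c_x\ge2$ has belonged to at least $c_x$ cascades. Put $Y=Y_1\cup\dots\cup Y_\sigma$. At each $x\in Y$ the original top $c_x$ draws have been popped, so the heads of their edges lie in $Y$. Since $S\subseteq Y$, it follows that $W\subseteq Y$.

Let $Q=\lceil 8q\ln(2n)\rceil$. If $c_x\ge2$, then $qa_x\ge c_x$, and so $Qa_x/2\ge c_x$. By the Chernoff bound, $Q$ cascades visit $x$ fewer than $c_x$ times with probability at most $e^{-Qa_x/8}\le 1/(2n)$. Each successive run of $Q$ cascades thus meets all the requirements with probability at least $1/2$, and $\mathbb E[\sigma]\le 2Q$. The event $\sigma\ge i$ is independent of $Y_i$, so

$$\mathbb P[v\in Y]\le\sum_{i\ge1}\mathbb P[\sigma\ge i]\,a_v\le 2Qa_v. \qquad\square$$

**PROPOSITION 4.** *If the forecasts are good, the expected volume of* SharedSample *is $\tilde O((Lh+n)\Phi)$.*

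PROOF. In line 2, every offered draw belongs to exactly one graph, and each node $x$ appears in $L/g_*\le L/g_x$ graphs. By (1) and (2), the expected volume is at most

$$(1+\Delta)\sum_x L/g_x\le 4R\Delta\,(n\Lambda+4Lh).$$

For line 4, fix a block $B$ of length $g\le g_*$. In $H_B$ a hub has $c_x=0$ draws and any other node has $c_x=\max\{1,g/g_x\}$. If $c_x\ge2$, then $g_x<g_*$. Hence $\lambda_x>\Lambda$, and (1) gives $\lambda_x\le4La_x$. By (2),

$$c_x\le 2gR\lambda_x/L\le 8gRa_x .$$

Lemma 3 therefore applies with $q=8gR$. Using that lemma when $c_x\le1$, and the last inequality when $c_x\ge2$, we get

$$\max\{1,c_x\}\cdot\mathbb P[x\in W_B]=O(gRa_x\log N).$$

Whether $x\in W_B$ does not depend on the draws at $x$, and each of those draws has expected size at most $\Delta$. So the nodes of $W_B$ and their draws have expected total size $O(gR\Delta h\log N)$. This bounds the volume of each child of $B$. Summing over the $L/g$ blocks of each length gives $O(Lh\Phi\log^2N)$.

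In line 7, each sample that is not clean costs at most $N$. By Lemma 2 the expected total is at most $2LhN/R=2Lh\Phi$. □

### 3.2 The algorithm

Forecasts are obtained by doubling. The samples of one stage predict the visits of the next.

```
ALGORITHM Stages
1  Set λ_x = Λ for all x.
2  for L = 1, 2, 4, ... do
3      X_1, ..., X_L ← SharedSample(G, S, L, λ), with new randomness
4      Set λ_x = max{Λ, 4·n_x}, where n_x = |{j : x ∈ X_j}|.
```

**THEOREM 5.** *Let $L\le N^{O(1)}$ be a power of two. Stage $L$ of* Stages *produces $L$ independent cascades. Up to and including that stage, the algorithm makes $O(\log^2N)$ calls to* Reach, *of expected total volume $\tilde O((Lh+n)\Phi)$.*

PROOF. Independence follows from Lemma 1, and each stage makes $O(\log N)$ calls.

The initial forecasts are good for one sample. Consider the forecasts computed from a stage with $L'$ samples, and let $\nu=L'a_x$. They are good for $2L'$ if $2\nu\le\lambda_x\le\max\{\Lambda,8\nu\}$ for every $x$. The lower bound can fail only if $\nu>\Lambda/2$ and $n_x<\nu/2$, which has probability at most $e^{-\Lambda/16}$. The upper bound can fail only if $n_x>2\max\{\Lambda/8,\nu\}$, which has probability at most $e^{-\Lambda/24}$.

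For any forecasts, a stage has volume $O(LN\log N)$. So when $C$ is large, stages with bad forecasts add $O(1)$ to the expectation. Proposition 4 bounds the others. □

## 4. DISTRIBUTED IMPLEMENTATION

We now implement Reach. Once repeated edges are removed, every graph passed to it is a subgraph of $G$. Throughout Section 4.1, a *batch* is a collection of graphs of size $\tilde O(N)$ each and total size $M\le N^{O(1)}$, processed in parallel.

### 4.1 Reachability in MapReduce

A graph is *ordered* if its vertices are numbered so that every edge goes forward. A *segment* is the subgraph induced by a dyadic range of the numbering. The *interval* $I(u,v)$ is the set of vertices on paths from $u$ to $v$. An ordered graph is *thin* if it has bounded degree and each interval has at most $s$ vertices.

Every vertex counts as its own ancestor and descendant. In the *labeling problem*, vertices carry labels of $O(\log N)$ bits, and each must learn the least label among its ancestors. Reachability is the case of labels 0 and 1.

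A *rank* is a random integer of $O(\log N)$ bits. Ranks are distinct w.h.p., and we condition on this. Along a fixed increasing chain of sets, the minimum rank changes at most as often as a random permutation sets a record. The record events are independent and have probabilities $1,1/2,1/3,\dots$. For sets of at most $k\le N^{O(1)}$ elements, the number of changes thus has mean at most $1+\ln k$ and is $O(\log N)$ w.h.p.

**LEMMA 6.** *The labeling problem on a batch of thin graphs can be solved w.h.p. in $O(\log^2N)$ rounds with total memory $O(M+N)$.*

PROOF. Assign ranks. For a vertex $v$ of a segment $J$, let $f^-_J(v)$ and $f^+_J(v)$ be its ancestor and descendant of least rank within $J$. A *cell* of $J$ is a class of vertices with the same pair $(f^-_J,f^+_J)$. A cell lies in the interval between these two vertices, so it fits on one machine.

For each $J$ and each pair $u,v$ such that $u$ reaches $v$ in $J$, fix a path independently of the ranks. Along it the ancestor sets increase and the descendant sets decrease. So w.h.p. every one of these paths splits into $O(\log N)$ pieces, each inside one cell.

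A *sweep* propagates least labels fully inside each cell and then once across every edge of $J$. It takes $O(1)$ rounds. Given the cells of $J$, $O(\log N)$ sweeps solve the labeling problem on $J$ or on its reverse, for any labels.

We find the cells bottom-up. Let $J$ have halves $J_1$ and $J_2$, whose cells are known. With ranks as labels, solve the problem on $J_1$, pass the results across the edges into $J_2$, and solve it on $J_2$. This yields $f^-_J$, and the reverse computation yields $f^+_J$. There are $O(\log N)$ levels, and the segments of one level are disjoint. □

**LEMMA 7.** *On a batch of ordered graphs, reachability can be solved w.h.p. in $O(\log^3N)$ rounds, and labeling in $O(\log^4N)$ rounds, with total memory $\tilde O((M+N)N^\gamma)$.*

PROOF. First make the degrees bounded. Replace each vertex by a directed path, with one vertex per incoming edge, then a representative, then one vertex per outgoing edge. The graph remains ordered.

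Make each vertex a *pivot* independently with probability $\Theta(\log N/s)$. W.h.p. each graph has $\tilde O(N^\gamma)$ pivots, and in every segment each interval with more than $s$ vertices contains a pivot. The *table* of a segment $J$ lists the ancestors and descendants within $J$ of each of its pivots.

*Answering a query from the table.* Let $A\subseteq J$ be a set of sources. The table tells us which pivots are reachable from $A$. Let $Y$ be the set of descendants of the reachable pivots, let $Z$ be the set of ancestors of the other pivots, and let $U=J\setminus(Y\cup Z)$. Every vertex of $Y$ is reachable, no vertex of $Z$ is reachable, and $U$ contains no pivot.

A path between $u,v\in U$ stays in $U$: meeting $Y$ would force $v\in Y$, and meeting $Z$ would force $u\in Z$. So the interval between $u$ and $v$ in $J$ has no pivot, and $U$ induces a thin graph. Likewise, a path from $A$ to a vertex of $U$ avoids both $Y$ and $Z$. The answer is thus $Y$ together with the set reachable from $A\cap U$ inside $U$. Lemma 6, with new ranks, finds this set.

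*Building the tables.* Let $J$ have halves $J_1,J_2$ with known tables. A pivot in $J_2$ gains no descendants. For a pivot in $J_1$, the new descendants are given by one query to $J_2$, whose sources are the out-neighbors in $J_2$ of its descendants in $J_1$. Ancestors are symmetric. All queries of a level run in parallel, so the tables take $O(\log^3N)$ rounds. A last query solves the given instance.

*Memory.* Suppose $J$ has $b$ vertices and $k\ge1$ pivots. Its table, and one copy of $J$ per query, take $O(bk)$ words. To find $Y$ and $Z$ for all queries, divide the vertices into groups of at most $k$. A group's table entries and source indicators take $O(k^2)$ words, and $k^2=O(s)$ because $\gamma<1/3$.

For each query, each group reports the pivots reached by its own sources. We combine the reports and return the resulting $O(k^2)$ bits to every group, which then classifies its vertices. This also takes $O(bk)$ words in total. Summing over the segments of a level gives the stated bound.

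*Labeling.* Determine the answers one bit at a time. Suppose each vertex knows a prefix of its answer, all prefixes having the same length. Keep the edges whose ends have equal prefixes. Take as sources the vertices whose own label begins with their prefix followed by 0.

If $v$ is reached, its next bit is 0. Conversely, if its next bit is 0, consider a path to $v$ from an ancestor of least label. All vertices on this path have the same answer, so the path is kept and begins at a source. Hence $O(\log N)$ reachability computations suffice. □

**PROPOSITION 8.** *On a batch of arbitrary directed graphs of size at most $N$ each, reachability can be solved w.h.p. in $O(\log^6N)$ rounds with total memory $\tilde O((M+N)N^\gamma)$.*

PROOF. Number the vertices of each graph arbitrarily. We describe a phase that contracts some sets of mutually reachable vertices and renumbers the rest. It keeps forward edges from becoming backward, and leaves each backward edge backward with probability at most $1/4$. After $O(\log N)$ phases the graphs are ordered w.h.p., and Lemma 7 applies.

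*The phase.* Give backward edges length 1 and forward edges length 0. Maintain an ordered partition of the vertices, initially with one unfinished part. Let $\tau=\Theta(\log N)$ be sufficiently large and let $D=\lceil8\tau(1+\ln N)\rceil$. In iteration $i=1,\dots,\tau$, choose new ranks and a uniform integer radius

$$\rho\in\big((\tau-i)D,\ (\tau-i+1)D\big].$$

For $v$ in an unfinished part $P$, let $\mathrm{In}_\rho(v)$ and $\mathrm{Out}_\rho(v)$ be its in-ball and out-ball of radius $\rho$ in the graph induced by $P$. Let $f^-_\rho(v)$ and $f^+_\rho(v)$ be the least ranks in these balls. Split $P$ according to this pair. Put the new parts in the position of $P$, sorted by decreasing $f^-_\rho$ and then by increasing $f^+_\rho$.

A new part is *finished* if $f^-_\rho=f^+_\rho$ on it. Its vertices are then mutually reachable, through the vertex of that rank. After $\tau$ iterations, contract the parts and number them in order. If some part is unfinished, declare failure.

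To compute $f^-_\rho$, take $\rho+1$ layers of copies of $P$. Forward edges stay in their layer, backward edges go to the next layer, and each copy has an edge to its next copy. This graph is ordered and is larger by a factor $O(\log^3N)$. With ranks as labels, the answers in the last layer are the values $f^-_\rho$. The values $f^+_\rho$ are symmetric. By Lemma 7 a phase takes $O(\log^5N)$ rounds.

*Few edges remain backward.* An edge $(u,v)$ of length $e\in\{0,1\}$ inside $P$ satisfies

$$f^-_\rho(v)\le f^-_{\rho-e}(u),\qquad f^+_\rho(u)\le f^+_{\rho-e}(v).$$

So the new part of $v$ can precede that of $u$ only if $e=1$ and either $f^-_\rho(u)\ne f^-_{\rho-1}(u)$ or $f^+_\rho(v)\ne f^+_{\rho-1}(v)$. The expected number of such radii is at most $2(1+\ln N)$. Over all iterations the probability is at most $2\tau(1+\ln N)/D\le1/4$.

*All parts finish.* Fix $v$. Let $K_i$ be the union of its two balls in iteration $i$, or the empty set if its part is already finished. Radii decrease and parts shrink, so $K_{i+1}$ lies in both $K_i$ and the new part of $v$.

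Condition on the past and on the radius of iteration $i$, and suppose $K_i\neq\emptyset$. Split $K_i$ into $K^-$, $K^+$ and $K^0$: the vertices only in the in-ball, only in the out-ball, and in both. The vertex $p$ of least rank is uniform in $K_i$. If $p\in K^0$, the part of $v$ finishes.

If $p\in K^-$, then $f^-_\rho(v)=\mathrm{rank}(p)<f^+_\rho(v)$. A vertex $u$ can then stay with $v$ only if $p\in\mathrm{In}_\rho(u)\setminus\mathrm{Out}_\rho(u)$. This relation is asymmetric, so it holds for at most half of the pairs $(p,u)\in K^-\times K^-$. The same argument applies to $K^+$. The expected number of vertices lost from $K_i$ is therefore at least

$$\frac{|K^-|^2/2+|K^+|^2/2+|K^0|\,|K_i|}{|K_i|}\ge\frac{|K_i|}{4}.$$

Hence $\mathbb E|K_\tau|\le N(3/4)^{\tau-1}$. Since $v\in K_i$ while its part is unfinished, all parts finish w.h.p. □

### 4.2 Influence estimation in MRC

Recall that $\Phi\le N^{2/3}$ always, and that $\Phi=\tilde O(\sqrt N)$ if $\max_xd_x$ is polylogarithmic.

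**THEOREM 9.** *Fix $\gamma\in(0,1/3)$. For every directed network and seed set, machines with $O(N^{1-\gamma})$ words can do each of the following in $O(\log^8N)$ rounds.*

*(a) For $L\le N^{O(1)}$, output $L$ sets whose joint law is within total variation distance $N^{-c}$ of $L$ independent cascades, for any chosen constant $c$. The expected total memory is $\tilde O((Lh+n)\Phi N^\gamma)$.*

*(b) For $\epsilon\in[1/N,1/2]$, output a number that lies in $[(1-\epsilon)h,(1+\epsilon)h]$ w.h.p. The total memory is always $\tilde O(n\Phi N^\gamma/\epsilon^2)$.*

PROOF. (a) Round $L$ up to a power of two and run Stages, implementing Reach by Proposition 8.

The offered draws must be generated without storing the failed coins. An edge $(x,y)$ out of a non-hub needs $L/g_x$ coins. Divide them into runs of at most $\lceil1/w_{xy}\rceil$, flip each run on one machine, and keep only the successes. Each run has $O(\log N)$ successes w.h.p. The number of runs is at most $m$ plus the expected number of successes.

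Passing draws to child blocks, finding owners and counting visits are done by sorting and joining. A sample that is not clean receives a copy of the network, flips its coins, and overwrites the draws that it owns. Its cost of $O(N)$ was already charged in Proposition 4.

We halt if a machine would overflow. W.h.p. this does not happen and every call to Reach is correct, so the execution agrees with the exact sampler. Theorem 5 and the inequality $N\le n\Phi$ give the bounds.

(b) We use a stopping rule in the style of [7]. Let $\theta=C'n\epsilon^{-2}\ln N$ for a large constant $C'$. Stop at the first stage whose total $Z=\sum_j|X_j|$ is at least $\theta$, and output $Z/L$.

The sizes $|X_j|$ are independent and lie in $[1,n]$. If $Lh\le\theta/2$, then $\mathbb P[Z\ge\theta]\le e^{-\theta/(6n)}$. If $Lh>\theta/2$, then

$$\mathbb P\big[|Z-Lh|>\epsilon Lh\big]\le2e^{-\epsilon^2\theta/(6n)}.$$

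So w.h.p. the output is accurate and the algorithm stops by the first stage with $Lh\ge2\theta$. At that stage $Lh<4\theta$. The algorithm always stops once $L\ge\theta$, so later stages add a negligible amount to the expected cost. By part (a), the expected total memory is $\tilde O(n\Phi N^\gamma/\epsilon^2)$.

This bound does not involve $h$. Abort a run, with output 0, if it is about to exceed twenty times the bound. A run is then accurate with probability at least $0.9$. Return the median of $O(\log N)$ independent runs executed in parallel. □

**COROLLARY 10.** *For $\epsilon\ge N^{-1/100}$, estimating influence to relative error $\epsilon$ on arbitrary directed networks is in MRC.*

PROOF. Take $\gamma=1/10$. The total memory is $\tilde O(N^{5/3+1/10+1/50})$, which is $O(N^{9/5})=O(N^{2-2\gamma})$. □

## 5. THE COMPLEXITY OF INDEPENDENT SIMULATION

Our sampler decides which sample owns a draw only after seeing the tentative cascades. We now show that fixing the realizations first can be nearly quadratically expensive, however reachability is computed.

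Consider the following query model. Independent realizations $\xi_1,\dots,\xi_L$ are drawn in advance. The algorithm knows the network and has unlimited computing power. In each round it submits a set of queries $(j,x)$ and receives the draws $\xi_j(x)$. It *traverses* sample $j$ if it eventually queries $(j,x)$ for every $x\in X(\xi_j)$. Breadth-first simulation does this, as does any method that writes down each realization and then searches it.

**THEOREM 11.** *Let $d\ge2$, $t\ge1$ and $\ell=td$, with $2^d\ge\ell^3$. There is a network with $(\ell+1)2^d$ nodes, out-degree at most two, and a seed of influence at most $\ell+1$, with the following property. If $L\ge32\ell$, any $t$-round algorithm that traverses all $L$ samples with probability at least $1/2$ makes at least $L2^d/(256\,t\ell^2)$ queries in expectation.*

PROOF. There are layers $0,\dots,\ell$, each a copy of $\{0,1\}^d$. A string has two edges into the next layer, obtained by deleting its first bit and appending 0 or 1. Each edge has probability $1/2$, and the seed is in layer 0. The expected number of infected nodes in any layer is at most 1.

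*Survival.* Compare the cascade with the branching process on walks from the seed. Its offspring law has mean 1 and variance $1/2$. By the second moment method, it survives $\ell$ generations with probability at least $1/(1+\ell/2)\ge1/\ell$.

The two processes can be coupled until two surviving walks end at the same node. For a given length and a given first step of disagreement, the expected number of unordered pairs of surviving walks is $1/4$. At most a $2^{-d}$ fraction of such pairs of walks have the same endpoint. So the coupling fails with probability at most $\ell^22^{-d}/4\le1/(4\ell)$, and the cascade reaches layer $\ell$ with probability at least $1/(2\ell)$.

Let $F_{j,i}$ be the part of $X(\xi_j)$ in layer $(i-1)d$, and let $\beta=8t\ell$. Call $j$ *hard* if its cascade reaches layer $\ell$ and $|F_{j,i}|\le\beta$ for all $i\le t$. By Markov's inequality, each sample is hard with probability at least $1/(2\ell)-t/\beta=3/(8\ell)$. By Chebyshev's inequality, at least $L/(8\ell)$ samples are hard with probability at least $3/4$.

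*Lucky queries.* Before round $i$, reveal for free all draws in layers below $(i-1)d$. This determines every $F_{j,i}$. A query $(j,x)$ in round $i$ is *far* if $x$ is in layer $id$ or later. A far query is *lucky* if $|F_{j,i}|\le\beta$ and $x$ is reachable from $F_{j,i}$ in $\xi_j$ using only draws that were unknown before round $i$.

Two nodes that are $u\ge d$ layers apart are joined by $2^{u-d}$ paths. Given the history, a path that uses only unknown draws is present with probability $2^{-u}$. So each query is lucky with conditional probability at most $\beta2^{-d}$.

Suppose a hard sample $j$ is traversed. Queries in layer $\ell$ are always far, so some far query hits its cascade. Take such a query $(j,x)$ from the earliest possible round $i$. A drawn path from $F_{j,i}$ to $x$ lies in the cascade, and hence avoids all earlier far queries for $j$. All other known draws of $\xi_j$ lie below layer $(i-1)d$. The query is therefore lucky.

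With probability at least $1/4$ there are thus at least $L/(8\ell)$ lucky queries. Their expected number is at least $L/(32\ell)$, and at most $\beta2^{-d}$ times the expected number of queries. The bound follows. □

Take $t$ to be any fixed power of $d$, let $d$ grow, and let $L=2^d\le n/h$. Traversing this many realizations then requires $N^2/\mathrm{polylog}(N)$ queries, more than an MRC algorithm can communicate. On the same networks, Theorem 9(a) samples the same number of cascades with expected total memory $\tilde O(N^{3/2+\gamma})$. Whether nearly linear total memory is possible in polylogarithmically many rounds on all directed networks remains open.
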